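\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\nn}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the Moran-type bounds and the limiting fixation probability in a frequency-dependent Wright-Fisher model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-type Wright-Fisher chain of evolutionary game theory, assuming that one type has a fitness advantage which is uniform in the size and the composition of the population. Chumley, Aydogmus, Matzavinos and Roitershtein bounded its fixation probability from both sides by exponential expressions and found the limit as the population grows. We give a short, self-contained proof of their theorem, with the same hypothesis and the same constants. Both parts are obtained from one maximum principle on the finite state space. The bounds require the sign of one second derivative, and the limit requires the fact that $(1+c_N/N)^N\to e^c$ when $c_N\to c$. No branching process, coupling or weak convergence is used.
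\end{abstract}

\section{Introduction}
\label{intro}
In evolutionary game theory the reproductive success of an individual depends on its own strategy and on the strategies of the rest of the population. If the population is finite and there is no mutation, one strategy eventually takes over, and a basic problem is to compute the probability that a given strategy does so. Imhof and Nowak \cite{IN} studied this problem for a Wright-Fisher chain whose fitnesses come from a $2\times 2$ game. The chain can jump from any transient state to any other state, and no closed formula for its fixation probability is known in general.

Chumley, Aydogmus, Matzavinos and Roitershtein \cite{CAMR} treated the case in which selection uniformly favors one type. Their main theorem says that the fixation probability of $i$ favored individuals in a population of size $N$ lies between two expressions of the form $(1-s^i)/(1-s^N)$, and that it converges to $1-q^i$ as $N\to\infty$. They obtain the bounds by optional stopping, from two inequalities which they quote from Moran \cite{Moran}. For the limit they justify the branching process approximation of Fisher \cite{Fisher} and Haldane \cite{Haldane}.

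The purpose of this note is to give a simpler proof of the whole theorem. The main simplification is in the limit. Instead of comparing two processes over a long period of time, we look at the state where the error of the approximation $1-q^i$ is largest, and let the chain make a single step from there. The same argument gives the bounds. We also prove Moran's two inequalities, which turn out to compare one elementary function with its chord. None of the cited results is used in the proof.

Section~\ref{model} fixes the model and the notation. Section~\ref{results} contains the statements and a comparison with earlier work, and Section~\ref{conclusion} sums up. The complete proof is in Section~\ref{proofs}.

\section{Mathematical model}
\label{model}
We keep the setting of \cite{CAMR,IN}. Each of $N\geq 2$ individuals plays one of two strategies, $A$ or $B$, in a symmetric game with payoff matrix
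\[
\begin{array}{c|cc}
 & A & B\\ \hline
A & a & b\\
B & c & d
\end{array}
\]
The payoffs $a,b,c,d>0$ and a selection parameter $w\in(0,1]$ are fixed. Write $\Omega_N=\{0,\ldots,N\}$ and $\Omega_N^o=\{1,\ldots,N-1\}$. When $i\in\Omega_N^o$ individuals play $A$, the fitnesses of $A$ and $B$ are
\[
f_N(i)=1-w+w\,\frac{a(i-1)+b(N-i)}{N-1},\qquad
g_N(i)=1-w+w\,\frac{ci+d(N-i-1)}{N-1}.
\]
Put
\begin{equation}
\label{xi}
r_N(i)=\frac{g_N(i)}{f_N(i)}\qquad\mbox{and}\qquad \xi_N(i)=\frac{i}{i+(N-i)r_N(i)}\in(0,1).
\end{equation}
The number $X_t$ of $A$-players in generation $t$ is a Markov chain on $\Omega_N$. The states $0$ and $N$ are absorbing, and given $X_t=i\in\Omega_N^o$ the variable $X_{t+1}$ is binomial with parameters $N$ and $\xi_N(i)$. We write $P_i$ and $E_i$ for probability and expectation when $X_0=i$. The generating function of one step is
\begin{equation}
\label{gf}
\varphi_{N,i}(s):=E_i\bigl(s^{X_1}\bigr)=\bigl(1-(1-s)\xi_N(i)\bigr)^N,\qquad i\in\Omega_N^o,\ s\in[0,1].
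\end{equation}
In particular, $\varphi_{N,i}(0)=P_i(X_1=0)>0$.

The \emph{fixation probability} is $p_N(i)=P_i(X_t=N\mbox{ for some }t)$. By the Markov property,
\begin{equation}
\label{harmonic}
p_N(0)=0,\qquad p_N(N)=1,\qquad p_N(i)=E_i\bigl(p_N(X_1)\bigr)\quad\mbox{for }i\in\Omega_N^o.
\end{equation}
Our hypothesis is that of \cite{CAMR}.

\begin{assume}
\label{assume}
For some integer $N_0\geq 2$ and constants $0<\alpha\leq\gamma<1$, we have $\alpha\leq r_N(i)\leq\gamma$ whenever $N\geq N_0$ and $i\in\Omega_N^o$.
\end{assume}

For each fixed $i\in\nn=\{1,2,\ldots\}$, the definitions give $r_N(i)\to1/\lambda$ and hence
\begin{equation}
\label{lambda}
\lim_{N\to\infty}N\xi_N(i)=\lambda i,\qquad\mbox{where}\quad \lambda=\frac{1-w+wb}{1-w+wd}.
\end{equation}
Under Assumption~\ref{assume} we have $\lambda\geq1/\gamma>1$. The function $s\mapsto e^{-\lambda(1-s)}-s$ is strictly convex, is positive at $0$, and vanishes at $1$ with slope $\lambda-1>0$. Thus there is exactly one $q\in(0,1)$ with
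\begin{equation}
\label{q}
q=e^{-\lambda(1-q)}.
\end{equation}

\section{Results and discussion}
\label{results}
We first state the theorem in summary form. We then present the maximum principle, followed by its applications to a fixed population size and to the limit.

\subsection{Preliminary discussion}
\label{prelim}
The following is the main theorem of \cite{CAMR} (Theorem~3.1 there; we use the numbering of the arXiv version).

\begin{theorem}[Chumley, Aydogmus, Matzavinos and Roitershtein]
\label{main}
Under Assumption~\ref{assume} there are constants $0<\theta\leq q\leq\rho<1$ such that
\begin{equation}
\label{bounds}
\frac{1-\rho^i}{1-\rho^N}\leq p_N(i)\leq\frac{1-\theta^i}{1-\theta^N}\qquad\mbox{for all }N\geq N_0,\ i\in\Omega_N^o,
\end{equation}
and $\lim_{N\to\infty}p_N(i)=1-q^i$ for every $i\in\nn$.
\end{theorem}

Theorems~3.4 and~3.9 of \cite{CAMR} specify the constants. We prove these more precise versions, which are Theorems~\ref{thm-bounds} and~\ref{thm-limit} below. The ordering $\theta\leq q\leq\rho$ then follows by taking $i=1$ and $N\to\infty$ in \eqref{bounds}. (It is printed as $q\in[\rho,\theta]$ in \cite{CAMR}, with the endpoints interchanged.) That paper also contains results on coupling, monotonicity, the fixation time and the Moran process, which we do not revisit.

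\subsection{A maximum principle}
\label{maximum}
For a function $h:\Omega_N\to\RR$, define its \emph{defect} by
\[
Dh(i)=h(i)-E_i\bigl(h(X_1)\bigr),\qquad i\in\Omega_N^o.
\]
The operator $D$ is linear, and by \eqref{harmonic} it annihilates $p_N$. Consequently, for any $C\in\RR$ and $s\in(0,1)$,
\begin{equation}
\label{defect}
h(i)=1-s^i-Cp_N(i)\qquad\mbox{satisfies}\qquad h(0)=0,\quad Dh(i)=\varphi_{N,i}(s)-s^i.
\end{equation}
Because the chain can reach $0$ in one step, the maximum of such a function is controlled by its defect at a single state.

\begin{lemma}
\label{lem-max}
Let $h:\Omega_N\to\RR$ satisfy $h(0)=0$.
\begin{itemize}
\item[(a)] If the maximum of $h$ over $\Omega_N$ is attained at $k\in\Omega_N^o$, then $h(k)\leq Dh(k)/\varphi_{N,k}(0)$.
\item[(b)] If $h(N)=0$ and $Dh\leq0$ on $\Omega_N^o$, then $h\leq0$ on $\Omega_N$.
\end{itemize}
\end{lemma}

Part (b) is the classical maximum principle for Markov chains (see \cite{DS} for an introduction), and part (a) is its usual proof with the defect retained. Bounding an error by a defect in this way is standard in the study of finite difference schemes, where it goes back to Gerschgorin \cite{Ger}. We apply the lemma to functions of the form \eqref{defect} with $s=\rho$, $s=\theta$ and $s=q$.

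\subsection{Moran's bounds for a fixed population size}
\label{finite}
Set
\begin{equation}
\label{constants}
\rho=e^{-2(1-\gamma)}\qquad\mbox{and}\qquad\theta=e^{-2(1-\alpha)/\alpha}.
\end{equation}
For these two values of $s$, the defect in \eqref{defect} does not change sign.

\begin{lemma}
\label{lem-moran}
Under Assumption~\ref{assume}, $\varphi_{N,i}(\rho)\leq\rho^i$ and $\varphi_{N,i}(\theta)\geq\theta^i$ for all $N\geq N_0$ and $i\in\Omega_N^o$.
\end{lemma}

Together with Lemma~\ref{lem-max}(b), this gives the first half of Theorem~\ref{main}.

\begin{theorem}
\label{thm-bounds}
Under Assumption~\ref{assume}, the bounds \eqref{bounds} hold with the constants \eqref{constants}.
\end{theorem}

The exponential test functions and the constants are due to Moran \cite{Moran}, who considered constant selection; see \cite{Arnold,BS} for refinements. Lemma~\ref{lem-moran} is Lemma~3.3 of \cite{CAMR}, where it is reduced to Moran's inequalities. We prove it by observing that the function $x\mapsto\bigl(r+(1-r)x\bigr)s^x$, for any $r\in[\alpha,\gamma]$, is concave on $[0,1]$ when $s=\rho$ and convex there when $s=\theta$. Our account of \cite{Arnold,BS,Moran} relies on \cite{CAMR}, and we claim no priority for this elementary verification.

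\subsection{The limit for large populations}
\label{limit}
For $s=q$ we do not need the sign of the defect. Equation \eqref{q} says precisely that the defect tends to zero at every fixed state. Lemma~\ref{lem-max}(a) turns this into the second half of Theorem~\ref{main}, directly in a uniform form.

\begin{theorem}
\label{thm-limit}
Let Assumption~\ref{assume} hold, and let $q\in(0,1)$ be the solution of \eqref{q}. Then
\[
\lim_{N\to\infty}\ \max_{i\in\Omega_N}\bigl|p_N(i)-(1-q^i)\bigr|=0.
\]
\end{theorem}

For comparison, the proof of the pointwise limit in \cite[Section~5.4]{CAMR} introduces a Poisson Galton-Watson process, obtains weak convergence of the chains to it from a theorem of Karr \cite{Karr}, and identifies $q$ by the extinction theorem for branching processes. This settles the probability of extinction before a fixed time $K$. The limits in $N$ and $K$ are then interchanged, using a decomposition according to the running maximum of the chain, the strong Markov property, and an estimate of the time spent at low levels. Galton-Watson comparisons are also the method of the later work \cite{BGPW}, which concerns Cannings models in the different regime of a selective advantage tending to zero.

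Our proof shares two ingredients with that of \cite{CAMR}: the lower bound in \eqref{bounds} takes care of large states, and from a small state the chain has a chance of dying out at once. At a maximum point of the error these facts need only be used for one generation. This removes the limiting process, the time horizon and all estimates on paths.

\section{Conclusion}
\label{conclusion}
Under Assumption~\ref{assume}, the bounds and the limit are both consequences of the behavior of the one-step quantity $\varphi_{N,i}(s)-s^i$.
\begin{enumerate}
\item It is nonpositive for $s=\rho$ and nonnegative for $s=\theta$. This gives the bounds.
\item It tends to zero for $s=q$ and fixed $i$. Together with the lower bound, this gives the limit.
\item The game enters only through Assumption~\ref{assume} and the existence of the limit in \eqref{lambda}. The proof therefore applies to any fitness ratios $r_N(i)\in[\alpha,\gamma]$ which, for each fixed $i$, converge to a number $1/\lambda$ not depending on $i$.
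\end{enumerate}

\section{Proofs}
\label{proofs}
We prove the two lemmas first and then the two theorems.

\subsection{Proof of Lemma~\ref{lem-max}}
(a) Since $h(0)=0$ and $h\leq h(k)$, we have $E_k\bigl(h(X_1)\bigr)\leq P_k(X_1\neq0)\,h(k)$. Equivalently, $Dh(k)\geq\varphi_{N,k}(0)\,h(k)$.

\smallskip\noindent
(b) A positive maximum would be attained in $\Omega_N^o$, contradicting (a).\qed

\subsection{Proof of Lemma~\ref{lem-moran}}
Fix $N\geq N_0$ and $i\in\Omega_N^o$, and regard $r=r_N(i)\in[\alpha,\gamma]$ as a constant. For $s=e^{-u}$ with $u>0$, put
\[
m(x)=r+(1-r)x\qquad\mbox{and}\qquad G(x)=m(x)e^{-ux},\qquad x\in[0,1].
\]
At $x=i/N$ we have $\xi_N(i)=x/m(x)$ and $1-\xi_N(i)=(1-x)r/m(x)$. Hence, by \eqref{gf},
\begin{equation}
\label{chord}
\frac{\varphi_{N,i}(s)}{s^i}
=\left(\frac{(1-x)r+xs}{m(x)s^x}\right)^N
=\left(\frac{(1-x)G(0)+xG(1)}{G(x)}\right)^N.
\end{equation}
On the whole interval $[0,1]$,
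\[
G''(x)=ue^{-ux}\bigl(u\,m(x)-2(1-r)\bigr)\qquad\mbox{and}\qquad\alpha\leq m(x)\leq1.
\]
If $u=2(1-\gamma)$, then $u\,m(x)\leq2(1-\gamma)\leq2(1-r)$, so $G$ is concave and the ratio \eqref{chord} is at most one. If $u=2(1-\alpha)/\alpha$, then $u\,m(x)\geq2(1-\alpha)\geq2(1-r)$, so $G$ is convex and the ratio is at least one.\qed

\subsection{Proof of Theorem~\ref{thm-bounds}}
The function $h_s(i)=1-s^i-(1-s^N)p_N(i)$ vanishes at $0$ and at $N$. By \eqref{defect} and Lemma~\ref{lem-moran}, $Dh_\rho\leq0\leq Dh_\theta$. Lemma~\ref{lem-max}(b), applied to $h_\rho$ and to $-h_\theta$, gives $h_\rho\leq0\leq h_\theta$, which is \eqref{bounds}.\qed

\subsection{Proof of Theorem~\ref{thm-limit}}
For $N\geq N_0$ let $\delta_N(i)=1-q^i-p_N(i)$ and $M_N=\max_{i\in\Omega_N}|\delta_N(i)|$. By Theorem~\ref{thm-bounds} and \eqref{harmonic} we have $0\leq1-p_N(i)\leq\rho^i$ on $\Omega_N$, and so $|\delta_N(i)|\leq\rho^i+q^i$.

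Fix $J\in\nn$ and let $N>J$. Since $\delta_N(0)=0$, we can choose $k\geq1$ with $|\delta_N(k)|=M_N$. If $k>J$, then $M_N\leq\rho^J+q^J$. If $k\leq J$, then $k\in\Omega_N^o$ and one of the functions $\pm\delta_N$ attains its maximum $M_N$ at $k$, so Lemma~\ref{lem-max}(a) applies, with the defect given up to sign by \eqref{defect}. In either case,
\begin{equation}
\label{error}
M_N\leq\rho^J+q^J+\max_{1\leq j\leq J}\frac{|\varphi_{N,j}(q)-q^j|}{\varphi_{N,j}(0)}.
\end{equation}
For fixed $j$ and $s$, \eqref{gf} and \eqref{lambda} give $\varphi_{N,j}(s)\to e^{-\lambda j(1-s)}$ as $N\to\infty$. Thus each of the $J$ denominators in \eqref{error} has a positive limit, and by \eqref{q} each numerator tends to zero. It follows that $\limsup_{N\to\infty}M_N\leq\rho^J+q^J$. Since $J$ is arbitrary, $M_N\to0$.\qed

\end{document}
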